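# Certified Pattern Identification in Gaussian Time-Course Experiments: Error Control for Arbitrary Means and Oracle Power Under Markov Dependence

Claude

*Autonomous unpublished manuscript*

Procedures that select genes with a prescribed temporal pattern gain power from a hidden Markov model (HMM), but their error guarantees rest on the same model. We ask how many genes are needed to keep the power while removing the model from the guarantee. Each of $m$ genes yields a Gaussian vector of $K$ effect estimates. The noise is independent across genes and has a known, well-conditioned covariance, and equal expression is judged up to a fixed margin. For every pattern of up, down and equal expression, we construct a procedure that controls the false set rate in finite samples for all means. As $m$ grows it attains the power of the oracle, uniformly over inhomogeneous HMMs of a given order whose nonzero effects are bounded and at least as large as the margin. For patterns recognized by a finite automaton, the required $m$ obeys a dichotomy. If the pattern involves no counting modulo an integer, then $\log m$ polynomial in $\log K$ is enough. Otherwise $\log m$ must be at least linear in $K$ for infinitely many $K$, once the order of the HMM is large enough and the permitted loss of power is small enough. Early, late, biphasic and sign-changing responses lie on the favorable side. At a fixed loss of power, the favorable bound also holds for every partial conjunction test. Polynomially many genes do not suffice in general, and demanding oracle power under arbitrary temporal dependence forces $\log m\ge cK^{1/3}$ even for the global null. The results concern sample size; we do not give a fast algorithm.

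KEY WORDS: Directional errors; False set rate; Hidden Markov models; Model misspecification; Partial conjunction tests; Regular languages; Sample complexity.

## 1. INTRODUCTION

A time-course experiment compares two biological conditions at $K$ time points for each of $m$ genes. At each time a gene is equally expressed (EE) or differentially expressed (DE), and a DE gene is either up- or down-regulated. The order of these states is informative. Tian, Nowak, and Brasier (2005), for example, sorted the genes of an inflammatory program into early, middle, late and biphasic responders.

Sun and Wei (2011) formulated the search for such patterns as a multiple testing problem with one hypothesis per gene. Building on Yuan and Kendziorski (2006), they modeled the states of a gene by an inhomogeneous Markov chain. They ranked genes by the posterior probability that the pattern fails, which they called the generalized local index of significance (GLIS). When the model is correct and $K$ is fixed, their procedure asymptotically controls the false set rate (FSR) and matches an oracle that knows the model.

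The gain in power has a specific source. The data of one gene often cannot separate the pattern from its near misses, and the fitted chain asserts that near misses are rare. If that assertion is wrong, so is the reported error rate. One can instead estimate an unrestricted distribution of state sequences, as in Heller and Yekutieli (2014), but there are $3^K$ signed sequences. The study analyzed by Zhang, Carbonetto, and Stephens (2026) has about a million units and 16 time points, hence about 43 million sequences. Those authors also stress the danger of a misspecified prior, and they give an adjustment that makes the estimated null proportion asymptotically conservative.

Methods that avoid modeling the states have concentrated on partial conjunction hypotheses, which concern only the number of DE time points. They include combined $p$-values (Benjamini and Heller 2008), filtering (Wang et al. 2022), mirror statistics (Deng, He, and Zhang 2023), and the asymptotically valid procedure of Liu and Lin (2026). They do not address patterns that involve temporal order. Sun and Wei also left for future work the dependence and optimality questions raised by directional errors.

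This article asks for both properties at once: FSR control for every array of means, and oracle power whenever the HMM holds. We work with Gaussian effect estimates of known covariance, and the power statements assume that nonzero effects are bounded away from zero and infinity. At a fixed permitted loss of power, the findings are as follows.

1. Both properties can be had for every pattern, including directional ones, when $\log m\ge CK\log^2K$.
2. For patterns described by a logical formula of bounded depth and polynomial size, and for all partial conjunctions, $\log m\ge C(\log K)^C$ is enough. No mixing or homogeneity of the chain is needed.
3. Among patterns recognized by a finite automaton there is no intermediate case. Either the pattern is covered by (2), or it counts modulo an integer. In the latter case, for chains of high enough order and a small enough loss, $\log m\ge cK$ is necessary for infinitely many $K$.
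4. A simple pattern covered by (2) needs $\log m\ge c\log^2K$. If oracle power is demanded for all distributions of the states, even the global null needs $\log m\ge cK^{1/3}$.

Thus the consequences of the Markov assumption that matter for the usual patterns can be verified with far fewer genes than there are state sequences, as $K\to\infty$. Even for fixed $K$, we know of no earlier procedure that has both properties for general patterns.

The construction draws on several literatures. Fourier estimation of null proportions is due to Jin (2008) and related work, and Ignatiadis and Wager (2022) give confidence bounds for empirical Bayes quantities. The use of one-sided polynomial approximations to verify a distributional assumption comes from testable learning (Rubinfeld and Vasilyan 2023; Gollakota, Klivans, and Kothari 2023). There the variables are observed. Here they are hidden, and the error to be bounded depends jointly on the hidden states and on the selection event. We rely on the theorem of Braverman (2010) and on the classification of Barrington et al. (1992). The exponent $1/3$ in (4) was found for population recovery under bit-flip noise by De, O'Donnell, and Servedio (2017) and Polyanskiy, Suresh, and Wu (2017). Our statement is its counterpart for Gaussian set-wise testing.

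Section 2 describes the problem and the procedure. Section 3 introduces the classes of patterns. Section 4 states the theorems, which are proved in the Appendix.

## 2. SET-WISE TESTING WITH ARBITRARY MEANS

### 2.1 Patterns and Error Rates

Fix a level $\alpha\in(0,1)$, a margin $\delta>0$ and a constant $M\ge\max(1,\delta)$. Let $K\ge2$. We observe independent vectors

$$\mathbf X_i\sim N_K(\boldsymbol\mu_i,\Sigma),\qquad i=1,\dots,m,\tag{2.1}$$

where $\Sigma$ is known and has eigenvalues in $[1/M,M]$. The means $\boldsymbol\mu_i\in\mathbb R^K$ are arbitrary.

Let $\mathcal A=\{-,0,+\}$. A *pattern* is any set $\Theta_1\subset\mathcal A^K$. The three letters stand for the claims that a mean lies in

$$O_-=(-\infty,0),\qquad O_0=(-\delta,\delta),\qquad O_+=(0,\infty).$$

Gene $i$ is nonnull, written $\vartheta_i=1$, if some $\mathbf w\in\Theta_1$ has $\mu_{ik}\in O_{w_k}$ for all $k$. Otherwise $\vartheta_i=0$. As in equivalence testing, the margin matters only for claims of equal expression. For the pattern "at least $u$ time points are DE," a gene is nonnull exactly when at least $u$ of its means are nonzero.

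The false set proportion (FSP) is the fraction of selected genes that are null, with $0/0=0$. The FSR is its expectation. The *power* of a procedure is the expected number of selected nonnull genes, divided by $m$.

### 2.2 The HMM as a Working Model

Let $\mathcal H_r$ be the following class of laws $P$, under which the genes are independent and identically distributed. The state sequence $\boldsymbol\theta\in\mathcal A^K$ is a Markov chain of order $r\ge1$ with arbitrary time-dependent transition probabilities. Given $\boldsymbol\theta$, the means are independent, with $\mu_k\sim G_{k,\theta_k}$. Here $G_{k,0}$ is the point mass at zero, while $G_{k,+}$ and $G_{k,-}$ are arbitrary distributions on $[\delta,M]$ and $[-M,-\delta]$. The data follow (2.1). In this model $\vartheta=I(\boldsymbol\theta\in\Theta_1)$.

The oracle power is

$$\mathrm{Pow}(P,\alpha)=\max_R\big\{P(\mathbf X\in R,\vartheta=1):P(\mathbf X\in R,\vartheta=0)\le\alpha P(\mathbf X\in R)\big\}.\tag{2.2}$$

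The maximum is attained by thresholding $\mathrm{GLIS}(\mathbf x)=P(\vartheta=0\mid\mathbf X=\mathbf x)$, with ties split if necessary. This is the oracle of Sun and Wei (2011), expressed through marginal error rates.

*Definition 1.* We say that *$m$ genes suffice at accuracy $\varepsilon$* if some procedure, possibly randomized, satisfies both of the following:

(i) $\mathrm{FSR}\le\alpha$ for every array of means;

(ii) its power is at least $\mathrm{Pow}(P,\alpha)-\varepsilon$ for every $P\in\mathcal H_r$.

Under (ii), the marginal missed set rate exceeds that of the oracle by at most $\varepsilon/P(\vartheta=1)$. Randomized rules constrained only by the FSR can sometimes exceed (2.2) (Nie and Wu 2023). Our lower bounds apply to those rules too.

### 2.3 The Proposed Procedure

We keep the GLIS ranking and replace its model-based error estimate by a confidence bound. The construction has three steps.

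*Step 1 (Blurred states).* Fix $\eta\in(0,1/2)$ and put $\ell=\lceil\log(5K/\eta)\rceil$. Let $W_1,\dots,W_K$ be independent, with density proportional to $\{\sin(2ex/\delta)/x\}^{2\ell}$. For a mean vector $\boldsymbol\mu$ define

$$\tilde\theta_k=\begin{cases}0,&|\mu_k+W_k|\le\delta/2,\\ \operatorname{sign}(\mu_k+W_k),&\delta/2<|\mu_k+W_k|\le M+\delta/2,\\ *,&\text{otherwise.}\end{cases}$$

The blurred states take values in $\mathcal A_*=\mathcal A\cup\{*\}$. They are never observed or simulated.

*Step 2 (Short motifs).* A *motif* $j=(S,\mathbf w)$ consists of a set $S$ of time points and letters $\mathbf w\in\mathcal A^S$. Its order is $|S|$. Let $\mathcal J_d$ be the set of motifs of order at most $d$, including the empty one, so that $|\mathcal J_d|\le(3K+1)^d$. Put

$$I_j(\boldsymbol\theta)=I(\boldsymbol\theta_S=\mathbf w),\qquad \psi_j(\boldsymbol\mu)=E\,I_j(\tilde{\boldsymbol\theta}).$$

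For any region $R\subset\mathbb R^K$ and tolerance $\beta$, Lemma 1 constructs a statistic $Z_{R,j}$ and a bound $H$ such that

$$|Z_{R,j}|\le H,\qquad\big|E_{\boldsymbol\mu}Z_{R,j}(\mathbf X)-P_{\boldsymbol\mu}(\mathbf X\in R)\,\psi_j(\boldsymbol\mu)\big|\le\beta\quad\text{for all }\boldsymbol\mu.\tag{2.3}$$

Its average $\bar Z_{R,j}$ over the genes estimates the fraction of genes that fall in $R$ and carry the motif.

*Step 3 (Certification).* The functions $I_j$, $j\in\mathcal J_K$, form a basis for the functions on $\mathcal A_*^K$. We say that $q=\sum_jc_jI_j$ has *degree* at most $d$ if it involves only $\mathcal J_d$, and we write $\|q\|=\sum_j|c_j|$. Let $f(\boldsymbol\theta)=I(\boldsymbol\theta\notin\Theta_1)$ on $\mathcal A_*^K$. A *majorant* is a function $q\ge f$. Thus a low-degree majorant is a Bonferroni-type inequality for the failure of the pattern.

Let $\mathcal R$ be a finite list of regions, fixed in advance, and let $\gamma\in(0,1)$. Define

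$$\Delta=\beta+(H+1)\Big\{\frac{2\log(2|\mathcal R||\mathcal J_d|/\gamma)}m\Big\}^{1/2},\qquad \hat V(R)=\eta+\inf_q\Big\{\sum_jc_j\bar Z_{R,j}+\Delta\|q\|\Big\},\tag{2.4}$$

where the infimum is over majorants of degree at most $d$. Let $N(R)$ be the fraction of genes with $\mathbf X_i\in R$. The *certified GLIS* (CGLIS) procedure is:

$$\text{among }R\in\mathcal R\text{ with }\hat V(R)\le\alpha N(R),\text{ maximize }N(R)-\hat V(R)\text{ and select the genes in }R.\tag{2.5}$$

If no region qualifies, nothing is selected. To attain the oracle we take for $\mathcal R$ the GLIS regions of a finite grid of working models. A wrong working model can cost power, but it cannot affect validity.

The linear program in (2.4) has $4^K$ majorization constraints, and the grid is large. We use CGLIS to determine what the data permit, and have not optimized its running time or its constants.

## 3. APPLICATION TO TEMPORAL PATTERNS

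*Patterns of bounded depth.* A pattern has *depth $D$ and size $s$* if it is computed from the indicators $I(\theta_k=a)$ by a circuit with at most $s$ gates in at most $D$ layers. The gates are AND, OR and NOT, and an AND or OR gate may have any number of inputs. The following patterns have bounded depth and size polynomial in $K$.

1. *Early response:* DE at some time before $t$.
2. *Late response:* EE at all times before $t$, and DE at some later time.
3. *Biphasic response:* DE, EE and DE at some times $k_1<k_2<k_3$.
4. *Sign change:* up at some time and down at another.

For the last pattern, selecting a gene whose nonzero effects all have the same sign counts as a false set. Directional errors are therefore included in the FSR.

*Partial conjunctions.* Let $|\boldsymbol\theta|$ be the number of letters of $\boldsymbol\theta$ equal to $+$ or $-$. The pattern $|\boldsymbol\theta|\ge u$ needs a separate argument when $u$ grows with $K$. We treat it together with its intersections with patterns of bounded depth, such as "a late response that is DE at $u$ or more times."

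*Regular patterns.* A biological description usually makes sense for every length $K$, and so defines a set $L$ of words over $\mathcal A$, with $\Theta_1=L\cap\mathcal A^K$. The set $L$ is *regular* if a finite automaton recognizes it.

*Definition 2.* A regular pattern $L$ *counts* if there are words $\mathbf x,\mathbf y$, words $\mathbf u,\mathbf v$ of equal length, an integer $p\ge2$, and a nonempty proper set $\mathcal Z$ of residues modulo $p$, with the following property. For all $n\ge1$ and $\mathbf b_1,\dots,\mathbf b_n\in\{\mathbf u,\mathbf v\}$,

$$\mathbf x\mathbf b_1\cdots\mathbf b_n\mathbf y\in L\iff\#\{i:\mathbf b_i=\mathbf u\}\bmod p\in\mathcal Z.$$

An example is "up-regulated at an even number of time points." Theorem 3 shows that this property decides the sample complexity of a regular pattern.

## 4. TECHNICAL DETAILS AND THEORETICAL PROPERTIES

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $\alpha,\delta,M,r,D$, and on $L$ when a regular pattern is fixed. They never depend on $K$ or $m$, and they depend on $\varepsilon$ only where stated.

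### 4.1 Validity

**Lemma 1.** (a) $P(\max_k|W_k|\ge\delta/2)\le\eta$. Consequently $Ef(\tilde{\boldsymbol\theta})\ge1-\eta$ for every null $\boldsymbol\mu$. If every $\mu_k$ is zero or has absolute value in $[\delta,M]$, then $P(\tilde{\boldsymbol\theta}=\operatorname{sign}\boldsymbol\mu)\ge1-\eta$.

(b) For every measurable $R$, every $d\ge1$, $j\in\mathcal J_d$ and $\beta\in(0,1/2)$, there is a statistic satisfying (2.3) with

$$\log H=C\{d\log^2(2K/\eta)+\log(1/\beta)\}.$$

Let $V(R)=m^{-1}\sum_iI(\mathbf X_i\in R)(1-\vartheta_i)$.

**Theorem 1.** Assume (2.1), with arbitrary means. With probability at least $1-\gamma$, we have $V(R)\le\hat V(R)$ simultaneously for all $R\in\mathcal R$ and all patterns $\Theta_1$. Hence CGLIS satisfies $P(\mathrm{FSP}>\alpha)\le\gamma$ and $\mathrm{FSR}\le\alpha+\gamma$.

Because the bound is simultaneous, the pattern may be chosen after seeing the data, provided that $\mathcal R$ and the tuning constants were fixed beforehand.

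### 4.2 Majorants Under Markov Dependence

For power we need a majorant of low degree that is nearly equal to $f$ on typical paths of the chain. We obtain it by duality from two comparison results. Call a chain on $\mathcal A_*^K$ *positive* if it gives every sequence positive probability. Two laws *agree to order $d$* if they have the same marginal on every set of at most $d$ coordinates.

**Lemma 2.** Let $\Pi$ be a positive chain of order $r$, let $F$ be a circuit of depth $D$ and size $s$, and let $0<\varepsilon<1/2$. If a law $\Pi'$ agrees with $\Pi$ to order $d\ge\{\log(2sK/\varepsilon)\}^C$, then $|E_{\Pi'}F-E_\Pi F|\le\varepsilon$.

This lemma is assembled from known tools. It combines Braverman's theorem with the sampling of a chain by bisection (see, e.g., Dang and Ermon 2026). Transferring a result through a sampler and its inverse follows Chandrasekaran et al. (2026, first version) and Feng et al. (2026).

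**Lemma 3.** In the setting of Lemma 2, suppose that $d\ge\{\log(2sK)/\varepsilon\}^C$. Then for every integer $0\le u\le K$,

$$E_{\Pi'}\{F\,I(|\boldsymbol\theta|\le u)\}\le E_\Pi\{F\,I(|\boldsymbol\theta|\le u)\}+\varepsilon.$$

For independent fair bits and $F=1$, a comparison of this kind is due to Diakonikolas et al. (2010). Under an arbitrary chain, $|\boldsymbol\theta|$ need not be approximately normal, and the scale of its fluctuations can vary from path to path. The proof computes that scale with a circuit and compares characteristic functions scale by scale.

**Lemma 4.** Let $d\ge1$ and $0<\tau\le1$. Suppose that $E_{\Pi'}f\le E_\Pi f+\tau$ whenever $\Pi$ is a positive chain of order $r$ and $\Pi'$ agrees with it to order $d$. Then every chain $\Pi$ of order $r$ on $\mathcal A^K$ has a majorant $q$ of degree at most $d$ with

$$E_\Pi(q-f)\le2\tau\qquad\text{and}\qquad\|q\|\le K^{Cd^2}.$$

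### 4.3 Attaining the Oracle

**Theorem 2.** Consider the model of Sections 2.1 and 2.2, and let $0<\varepsilon<1/2$. Then $m$ genes suffice at accuracy $\varepsilon$ in each of the following cases.

(a) The pattern has depth $D$ and size $s$, and $\log m\ge\{\log(2sK/\varepsilon)\}^C$.

(b) The pattern is the intersection of such a pattern with $\{|\boldsymbol\theta|\ge u\}$, where $1\le u\le K$, and $\log m\ge\{\log(2sK)/\varepsilon\}^C$.

(c) The pattern is arbitrary, and $\log m\ge CK\log^2(2K/\varepsilon)$.

The procedure in the proof runs CGLIS at a level slightly above $\alpha$, with probability slightly below one. The proof also covers CGLIS at level $\alpha$ without this randomization. For $\varepsilon<\alpha$, it has $P(\mathrm{FSP}>\alpha)\le\varepsilon$ for all means, and power at least $\mathrm{Pow}(P,\alpha-\varepsilon)-\varepsilon$ on $\mathcal H_r$.

For fixed $K$, part (c) gives a loss of power of order $\exp\{-c(\log m/K)^{1/2}\}$ for every pattern.

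### 4.4 The Dichotomy and Further Lower Bounds

**Theorem 3.** Consider the model of Sections 2.1 and 2.2, and let $L$ be a regular pattern.

(a) Suppose that $L$ does not count. Then for every order $r$ and every $0<\varepsilon<1/2$, $m$ genes suffice at accuracy $\varepsilon$ whenever $\log m\ge\{\log(2K/\varepsilon)\}^C$.

(b) Suppose that $L$ counts, and let $\Sigma$ be the identity. There are $r_0$, $\varepsilon_0>0$ and an infinite arithmetic progression of lengths $K$ along which the following holds. For $r\ge r_0$ and $\varepsilon\le\varepsilon_0$, $m$ genes do not suffice unless $\log m\ge cK$.

By Theorem 2(c), the bound on $\log m$ in part (b) is sharp up to a factor $\log^2K$ for fixed $r$ and $\varepsilon$. The last theorem shows that part (a) cannot be improved to a polynomial bound on $m$, and that some restriction on the states is needed for power.

**Theorem 4.** Let $\Sigma$ be the identity and fix $0<\varepsilon<1-\alpha$. There is $c>0$, depending also on $\varepsilon$, such that the following hold for all large $K$.

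(a) Consider the pattern "down-regulated at two times and EE at all times between them," which is regular and has depth two and size $O(K^2)$. For every $r\ge1$, $m$ genes do not suffice unless $\log m\ge c\log^2K$.

(b) Consider the pattern "DE at some time." If Definition 1(ii) is required for every distribution of $\boldsymbol\theta$, even with all nonzero effects equal to $\delta$, then $\log m\ge cK^{1/3}$ is necessary.

The proof of (a) also shows what can happen when the model is trusted. For that pattern, suppose a procedure comes within $\varepsilon$ of the oracle under independent states, using polynomially many genes. Then its FSR is at least $1-\varepsilon-o(1)$ at some array of means.

## APPENDIX: PROOFS OF TECHNICAL RESULTS

We use three elementary facts about the coefficient norm. First, $\|q\|_\infty\le\|q\|$. Second, $\|q_1q_2\|\le\|q_1\|\|q_2\|$, because a product of motif indicators is a motif indicator or zero. Third, a function of $t$ coordinates that is bounded by one has norm at most $7^t$, because $I(\theta_k=*)=1-\sum_{a\in\mathcal A}I(\theta_k=a)$.

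### Proof of Lemma 1

(a) Put $a=2e/\delta$. The integral of $\{\sin(ax)/(ax)\}^{2\ell}$ over $|x|\ge\delta/2$ is at most $\delta e^{-2\ell}/(2\ell-1)$. On $|ax|\le\ell^{-1/2}$ the integrand is at least $\{1-1/(6\ell)\}^{2\ell}\ge2/3$, so the full integral is at least $2\delta/(3e\sqrt\ell)$. Hence $P(|W_k|\ge\delta/2)\le5e^{-2\ell}\le\eta/K$.

Suppose that $\max_k|W_k|<\delta/2$. Then $\tilde\theta_k=w\in\mathcal A$ implies $\mu_k\in O_w$, so $\tilde{\boldsymbol\theta}\in\Theta_1$ implies that $\boldsymbol\mu$ is nonnull. Also $\tilde\theta_k=\operatorname{sign}\mu_k$ whenever $\mu_k=0$ or $\delta\le|\mu_k|\le M$. This proves (a).

(b) For the empty motif take $Z_{R,j}=I_R$. Now let $S$ be nonempty. The characteristic function of $W_k$ vanishes outside $[-B,B]$, where $B=2\ell a$. Each factor of $\psi_j$ is the convolution of the density of $W_k$ with the indicator of an interval of length at most $M$. Fourier inversion gives

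$$\psi_j(\boldsymbol\mu)=\int e^{i\mathbf t'\boldsymbol\mu}\,\nu(d\mathbf t),$$

where the complex measure $\nu$ has a density on $[-B,B]^S$ and total variation at most $(BM)^d$.

Fix $\mathbf t\ne0$ in its support. Put $\sigma^2=\mathbf t'\Sigma\mathbf t\le MdB^2$ and $\mathbf v=\Sigma\mathbf t/\sigma$. Then $U=\mathbf t'(\mathbf X-\boldsymbol\mu)/\sigma$ is standard normal and independent of $\mathbf X^\circ=\mathbf X-U\mathbf v$.

Let $\chi$ equal one on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For $T\ge1$ define $\kappa$ by

$$\hat\kappa(\omega)=\int\kappa(z)e^{i\omega z}dz=\chi(\omega/T)e^{\sigma\omega+\sigma^2/2},$$

and set

$$Z_{\mathbf t}(\mathbf x)=e^{i\mathbf t'\mathbf x}\int I_R(\mathbf x+z\mathbf v)\kappa(z)\,dz.$$

Let $\phi$ be the standard normal density and $\phi_\sigma(z)=\phi(z)e^{i\sigma z}$. Integrating over $U$ gives

$$E_{\boldsymbol\mu}Z_{\mathbf t}=e^{i\mathbf t'\boldsymbol\mu}E\int I_R(\mathbf X^\circ+z\mathbf v)(\phi_\sigma*\kappa)(z)\,dz,\qquad P_{\boldsymbol\mu}(\mathbf X\in R)=E\int I_R(\mathbf X^\circ+z\mathbf v)\phi(z)\,dz.$$

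The transform of $\phi_\sigma*\kappa-\phi$ is $\{\chi(\omega/T)-1\}e^{-\omega^2/2}$. The Cauchy–Schwarz and Plancherel theorems give $\|g\|_1\le\|\hat g\|_2+\|\hat g'\|_2$. Therefore

$$\big|E_{\boldsymbol\mu}Z_{\mathbf t}-e^{i\mathbf t'\boldsymbol\mu}P_{\boldsymbol\mu}(\mathbf X\in R)\big|\le Ce^{-T^2/4},\qquad|Z_{\mathbf t}|\le\|\kappa\|_1\le e^{C(\sigma^2+T^2)}.$$

Choose $T^2=C\{\log(1/\beta)+d\log(BM)\}$, so that the first bound is at most $\beta(BM)^{-d}$. The real part of $\int Z_{\mathbf t}\,\nu(d\mathbf t)$ then satisfies (2.3) with the stated $H$. ∎

### Proof of Theorem 1

For fixed $R$ and $j$, the variables $Z_{R,j}(\mathbf X_i)-I_R(\mathbf X_i)\psi_j(\boldsymbol\mu_i)$ are independent and bounded by $H+1$. Their means are at most $\beta$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$,

$$\Big|\bar Z_{R,j}-\frac1m\sum_iI_R(\mathbf X_i)\psi_j(\boldsymbol\mu_i)\Big|\le\Delta\quad\text{for all }R\in\mathcal R,\ j\in\mathcal J_d.\tag{A.1}$$

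This event does not involve the pattern. For any pattern and any majorant $q=\sum_jc_jI_j$, Lemma 1(a) and $q\ge f\ge0$ give

$$1-\vartheta_i\le\eta+\sum_jc_j\psi_j(\boldsymbol\mu_i).$$

Multiply by $I_R(\mathbf X_i)$, average over $i$, and apply (A.1). This yields $V(R)\le\eta+\sum_jc_j\bar Z_{R,j}+\Delta\|q\|$, and hence $V(R)\le\hat V(R)$. On this event the region selected in (2.5) has $V(R)\le\alpha N(R)$. ∎

### Proof of Lemma 2

We use the following form of Braverman (2010). For each depth there is a constant $C$ with this property: if every $t\ge\{\log(2s/\varepsilon)\}^C$ bits of a random string are independent and uniform, then the acceptance probability of a circuit of that depth and size $s$ is within $\varepsilon$ of its value on a uniform string.

*The bisection tree.* Let $y_k=(\theta_{k-r+1},\dots,\theta_k)$, with fixed letters before time 1, and let $y_0$ and $y_{K+1}$ be constants. Under $\Pi$ this is a first-order chain with at most $n=4^r$ states.

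Start from the interval $(0,K+1)$. Split each interval $v=(k_0,k_1)$ with $k_1-k_0\ge2$ at its midpoint $k=\lfloor(k_0+k_1)/2\rfloor$, and call such an interval a *node*. There are $K$ nodes, one for each midpoint, on at most $\lceil\log_2(K+1)\rceil$ levels. Given the states at the midpoints of all earlier levels, the interiors of the nodes of one level are independent. The law of each interior depends only on the states at its two endpoints.

We can therefore generate the chain from the root downwards as $y_k=\Gamma_k(y_{k_0},y_{k_1},U_k)$. Here the $U_k$ are independent uniform variables on $[0,1]$, and $\Gamma_k$ is a conditional quantile function, defined arbitrarily for impossible endpoints. Given the output $\boldsymbol\theta$, the $U_k$ are independent, and $U_k$ is uniform on an interval determined by $(y_{k_0},y_k,y_{k_1})$.

*Inversion.* Draw $\boldsymbol\theta'$ from $\Pi'$, and then draw $\mathbf U'$ from this conditional law given $\boldsymbol\theta'$. The sampler maps $\mathbf U'$ back to $\boldsymbol\theta'$. The joint law of any $t$ of the $U'_k$ is determined by a marginal of $\Pi'$ on at most $3rt$ coordinates. If $3rt\le d$, these variables are therefore independent and uniform.

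*The circuit.* Truncate each uniform variable to $n_0$ binary digits. The output can change only if, for some $k$, the dyadic cell of the variable contains one of the at most $n^3$ breakpoints of $\Gamma_k$. For $n_0=\lceil C\log(K/\varepsilon)\rceil$ this has probability at most $\varepsilon/3$, both for $\mathbf U$ and for $\mathbf U'$.

After truncation, each event $\{\Gamma_k(x,x',U_k)=z\}$ is an OR of at most $2^{n_0}$ ANDs of digits or their negations. The event $\{y_k=z\}$ is an OR, over all assignments of states to the midpoints of the ancestors of node $k$, of an AND of such events. There are at most $n^{\lceil\log_2(K+1)\rceil}\le K^C$ assignments. Hence $F$ composed with the truncated sampler has bounded depth and size at most $s+(K/\varepsilon)^C$. Braverman's theorem with error $\varepsilon/3$ completes the proof. ∎

### Proof of Lemma 3

We use two further published results.

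- *Approximate counting* (Stockmeyer 1983; Ajtai and Ben-Or 1984). For all $n,t\ge1$, there is a circuit on $n$ bits, of absolutely bounded depth and size polynomial in $n$, that outputs one if at most $t$ bits are one and zero if at least $2t$ are.
- *Concentration* (Esseen 1968). For independent $Y_v$ with independent copies $Y'_v$, and any $h>0$,
$$\sup_xP\Big(\Big|\sum_vY_v-x\Big|\le h\Big)\le C\Big[\sum_vE\min\{(Y_v-Y_v')^2/h^2,1\}\Big]^{-1/2}.$$

Write $E$ and $E'$ for expectations under $\Pi$ and $\Pi'$, and keep the bisection tree. For an interval $v$, let $Y_v$ be the number of DE letters strictly inside it. Let $E_v$ be conditional expectation under $\Pi$ given the two endpoint states, and let $Y'_v$ be a conditionally independent copy of $Y_v$. It is enough to prove the inequality with $4\varepsilon$ in place of $\varepsilon$.

(i) *A path-dependent scale.* Put $J=\lceil2\log_2K\rceil$. For $h\in\{1,2,4,\dots,2^J\}$ define

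$$N_h(\boldsymbol\theta)=\sum_{\text{nodes }v}E_v\min\{(Y_v-Y'_v)^2/h^2,1\}.$$

Then $N_{2h}\ge N_h/4$ and $N_{2^J}\le1$. Each term lies in $[0,1]$ and depends on at most $2r$ coordinates.

Let $\Lambda=\lceil C_1\log^5(2K)/\varepsilon^2\rceil$. Round each term up to a multiple of $1/K$ and write it in unary. The number of ones is then between $KN_h$ and $KN_h+K$. Approximate counting gives a circuit of bounded depth and size $K^C$ that accepts if $N_h\le\Lambda$ and rejects if $N_h>4\Lambda$.

Let $B_h$ indicate that $h$ is the smallest accepted scale. Each $B_h$ has bounded depth and size $K^C$, and $\sum_hB_h=1$. On $\{B_h=1\}$ we have $N_h\le4\Lambda$, and also $N_h>\Lambda/4$ if $h>1$.

(ii) *Little mass near the threshold.* Let $L_0$ be the number of levels. If $N_h>\Lambda/4$, some level contributes more than $\Lambda/(4L_0)$. The contribution of a level is determined by the earlier levels. Given those levels, $|\boldsymbol\theta|$ is a constant plus the sum of the independent $Y_v$ of that level. Esseen's inequality and a union bound give

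$$\sum_{h>1}\Pi\big(B_h=1,\ \big||\boldsymbol\theta|-u\big|\le h\big)\le CJL_0(L_0/\Lambda)^{1/2}\le\varepsilon,\tag{A.2}$$

provided that $C_1$ is large enough.

(iii) *Low frequencies.* Put $T=4/\varepsilon$ and $\varepsilon_1=\varepsilon/\{(J+1)(KT+1)\}$. We claim that

$$\big|(E'-E)\{FB_he^{i\omega|\boldsymbol\theta|}\}\big|\le\varepsilon_1\qquad\text{for }|\omega|\le T/h.\tag{A.3}$$

Write $\varphi_v=E_ve^{i\omega Y_v}=|\varphi_v|e^{ia_v}$. We take $a_v=0$ if $\varphi_v=0$ or if $v$ has empty interior. For a node $v$ with midpoint $k$ and halves $v_1,v_2$, define $\xi_v\in(-\pi,\pi]$ by

$$\xi_v\equiv a_{v_1}+a_{v_2}+\omega I(\theta_k\in\{-,+\})-a_v\pmod{2\pi}.$$

Let $\Xi=\sum_v\xi_v$. The sum telescopes modulo $2\pi$, so $e^{i\omega|\boldsymbol\theta|}=e^{ia_{\rm root}}e^{i\Xi}$ for every $\boldsymbol\theta$, and $a_{\rm root}$ is a constant. Each $\xi_v$ depends on at most $3r$ coordinates, so $\|\Xi\|\le CK$.

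Put $\rho_v=|\varphi_{v_1}||\varphi_{v_2}|\in[0,1]$ and $n_v=1-|\varphi_v|$. Conditioning on the midpoint state gives $E_v(\rho_ve^{i\xi_v})=|\varphi_v|$. That is,

$$E_v(1-\rho_v\cos\xi_v)=n_v,\qquad E_v(\rho_v\sin\xi_v)=0.$$

For $\rho\in[0,1]$ we have $1-\rho\le1-\rho\cos\xi$ and $1-\cos\xi\le2(1-\rho\cos\xi)$. Hence

$$|E_v\sin\xi_v|\le E_v(1-\rho_v)\le n_v,\qquad E_v(1-\cos\xi_v)\le2n_v.$$

On $[-\pi,\pi]$ we have $e^{\pm2\xi}\le1\pm2\sin\xi+C(1-\cos\xi)$. Therefore $E_ve^{\pm2\xi_v}\le e^{C_0n_v}$ for an absolute constant $C_0$. Revealing the midpoints one at a time, level by level, gives

$$E\exp\Big(\pm2\Xi-C_0\sum_vn_v\Big)\le1.$$

Moreover,

$$n_v\le1-|\varphi_v|^2=E_v[1-\cos\{\omega(Y_v-Y'_v)\}]\le T^2E_v\min\{(Y_v-Y'_v)^2/h^2,1\}.$$

So $\sum_vn_v\le4T^2\Lambda$ on $\{B_h=1\}$, and $E(B_he^{2|\Xi|})\le2\exp(4C_0T^2\Lambda)$.

For an even integer $p$, let $Q_1=\sum_{l<p}(i\Xi)^l/l!$ and $Q_2=\Xi^p/p!$. Then

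$$|e^{i\Xi}-Q_1|\le Q_2\le2^{-p}e^{2|\Xi|}.$$

We can thus choose $p\le C\{T^2\Lambda+\log(1/\varepsilon_1)\}$ with $E(B_hQ_2)\le\varepsilon_1/4$.

Both $Q_1$ and $Q_2$ have coefficient norm at most $K^{Cp}$. Each product $FB_hI_j$ is a circuit of bounded depth and size at most $s+K^C$. Apply Lemma 2 to these circuits with error $\varepsilon_1K^{-Cp}/4$; the assumption on $d$ permits this. It follows that $|(E'-E)(FB_hQ_l)|\le\varepsilon_1/4$ for $l=1,2$. The left side of (A.3) is at most

$$|(E'-E)(FB_hQ_1)|+E'(FB_hQ_2)+E(FB_hQ_2)\le\frac{\varepsilon_1}4+\frac{\varepsilon_1}2+\frac{\varepsilon_1}4,$$

which proves the claim.

(iv) *Smoothing.* Let $\zeta$ have density $(1-\cos x)/(\pi x^2)$. Its characteristic function vanishes outside $[-1,1]$, and $P(|\zeta|\ge T/2)\le\varepsilon$. Define

$$\Psi_h(x)=\varepsilon+P(-h/2\le x+h\zeta/T\le u+h/2).$$

For integers $x\ge0$,

$$I(x\le u)\le\Psi_h(x)\le I(x\le u)+2\varepsilon+I(u<x<u+h),$$

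and the last indicator vanishes when $h=1$. By Fourier inversion, $\Psi_h$ is an integral of $e^{i\omega x}$ over $|\omega|\le T/h$ against a measure of total variation at most $KT+1$. Using (A.3) and then (A.2),

$$E'\{F\,I(|\boldsymbol\theta|\le u)\}\le\sum_hE'\{FB_h\Psi_h(|\boldsymbol\theta|)\}\le\sum_hE\{FB_h\Psi_h(|\boldsymbol\theta|)\}+\varepsilon\le E\{F\,I(|\boldsymbol\theta|\le u)\}+4\varepsilon.\qquad∎$$

### Proof of Lemma 4

Extend the transition probabilities of $\Pi$ arbitrarily to histories containing $*$. Mix each transition law with the uniform law on $\mathcal A_*$, giving the latter weight $1/(2K)$. The resulting chain $\bar\Pi$ has all transition probabilities at least $1/(8K)$. Also $\Pi\le2\bar\Pi$, because $\{1-1/(2K)\}^K\ge1/2$.

As in Bazzi (2009), linear programming duality gives

$$\max\{E_{\Pi'}f:\Pi'\text{ agrees with }\bar\Pi\text{ to order }d\}=\min\{E_{\bar\Pi}q:q\ge f,\ \deg q\le d\}.$$

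A minimizer $q$ has $E_{\bar\Pi}(q-f)\le\tau$. Hence $E_\Pi(q-f)\le2\tau$ and $E_{\bar\Pi}|q|\le2$.

To bound its norm, consider any $g$ of degree at most $t\ge1$, and a motif $(S,\mathbf w)$ of order $t$. For every $\boldsymbol\theta$, the coefficient of this motif in $g$ equals

$$\sum_{S'\subset S}(-1)^{|S\setminus S'|}g(\boldsymbol\theta^{S'}),$$

where $\boldsymbol\theta^{S'}$ equals $\mathbf w$ on $S'$, equals $*$ on $S\setminus S'$, and equals $\boldsymbol\theta$ elsewhere. The map $\boldsymbol\theta\mapsto\boldsymbol\theta^{S'}$ is $4^t$-to-one and alters at most $(r+1)t$ transition factors. Thus

$$E_{\bar\Pi}|g(\boldsymbol\theta^{S'})|\le4^t(8K)^{(r+1)t}E_{\bar\Pi}|g|.$$

The absolute coefficients of order $t$ therefore sum to at most $K^{Ct}E_{\bar\Pi}|g|$. Removing these terms lowers the degree and multiplies $E_{\bar\Pi}|g|$ by at most $1+K^{Ct}$. Iterating from $g=q$ gives $\|q\|\le K^{Cd^2}$. ∎

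### Proof of Theorem 2

Put $\tau=\varepsilon^2/24$.

(i) *Majorants.* In each case there are $d$, $A\ge1$ and $A_\infty\ge1$, not depending on $P\in\mathcal H_r$, such that $P$ has a majorant with

$$\deg q\le d,\qquad E_P(q-f)(\boldsymbol\theta)\le\tau^2,\qquad\|q\|\le A,\qquad\|q\|_\infty\le A_\infty.$$

In cases (a) and (b), let $F$ be the circuit for the bounded-depth pattern, modified to reject sequences containing $*$. Then $f=1-F$ in case (a), and $f=1-F+F\,I(|\boldsymbol\theta|\le u-1)$ in case (b). Lemmas 2–4 give $A=A_\infty=K^{Cd^2}$, with $d\le\{\log(2sK/\varepsilon)\}^C$ and $d\le\{\log(2sK)/\varepsilon\}^C$, respectively. In case (c) take $q=f$, $d=K$, $A=7^K$ and $A_\infty=1$.

(ii) *The grid.* Let $n=\lceil CK/\tau\rceil$. Round the transition laws to multiples of $1/n$. Move the nonzero effects to $n+1$ equally spaced points in $[\delta,M]$ or $[-M,-\delta]$, and round their probabilities to multiples of $n^{-2}$.

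Rounding the probabilities changes the law of $(\boldsymbol\theta,\mathbf X)$ by at most $CK/n$ in total variation. Moving the effects changes it by at most $M(MK)^{1/2}/n$. Hence every $P\in\mathcal H_r$ is within $\tau$ of a grid model $P^\circ$, and the logarithm of the number of grid models is at most $(K/\tau)^C$.

Fix a level $\alpha'\in(\varepsilon,1)$. Let $\mathcal R$ consist of the oracle regions of the grid models at level $\alpha'-\varepsilon/2$. Run CGLIS at level $\alpha'$ with

$$\gamma=\tau,\qquad\eta=\tau/(3A_\infty),\qquad\beta=\tau/(4A).$$

By Lemma 1(b) and (2.4), we have $\Delta\le\tau/(2A)$ and $m\ge\tau^{-3}$ as soon as

$$\log m\ge C\{d\log^2(2KA_\infty/\varepsilon)+\log A\}.$$

The assumed bound on $m$ implies this in all three cases.

(iii) *Power.* We show that the power under $P$ is at least $p^*-\varepsilon$, where $p^*=\mathrm{Pow}(P,\alpha'-\varepsilon)$. We may assume $p^*>\varepsilon$.

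For any region $R$ and $b\in[0,1]$, the quantity $P(\mathbf X\in R,\vartheta=0)-bP(\mathbf X\in R)$ changes by at most $\tau$ when $P$ is replaced by $P^\circ$. Since $\tau<\varepsilon^2/2$, the oracle region of $P$ at level $\alpha'-\varepsilon$ is feasible for $P^\circ$ at level $\alpha'-\varepsilon/2$.

Let $R^\circ\in\mathcal R$ be the region of $P^\circ$. Put $n_0=P(\mathbf X\in R^\circ)$ and $v_0=P(\mathbf X\in R^\circ,\vartheta=0)$. Then

$$n_0-v_0\ge p^*-2\tau\ge\varepsilon/2,\qquad v_0-\alpha'n_0\le\tau-\varepsilon n_0/2\le\tau-\varepsilon^2/4.\tag{A.4}$$

By (A.1), applied conditionally on the means, and by the inequalities of Chebyshev and Markov, the following hold together with probability at least $1-3\tau$:

$$\text{(A.1)},\qquad|N(R^\circ)-n_0|\le\tau,\qquad|V(R^\circ)-v_0|\le\tau,\qquad\frac1m\sum_i(q-f)(\boldsymbol\theta_i)\le\tau.$$

Lemma 1(a) gives $|\sum_jc_j\psi_j(\boldsymbol\mu_i)-q(\boldsymbol\theta_i)|\le2\eta A_\infty$. On the event above,

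$$\hat V(R^\circ)\le\frac1m\sum_iI_{R^\circ}(\mathbf X_i)q(\boldsymbol\theta_i)+2\eta A_\infty+2\Delta A+\eta\le V(R^\circ)+3\tau\le v_0+4\tau.$$

By (A.4), $\hat V(R^\circ)-\alpha'N(R^\circ)\le6\tau-\varepsilon^2/4=0$, so $R^\circ$ qualifies in (2.5). The selected region $\hat R$ therefore satisfies

$$N(\hat R)-V(\hat R)\ge N(\hat R)-\hat V(\hat R)\ge N(R^\circ)-\hat V(R^\circ)\ge p^*-7\tau.$$

The power is at least $p^*-10\tau\ge p^*-\varepsilon$.

(iv) *Exact level.* Reducing $\varepsilon$ by a constant factor changes only $C$, so assume $\alpha+\varepsilon<1$. With probability $\alpha/(\alpha+2\varepsilon)$ run the procedure with $\alpha'=\alpha+\varepsilon$, and otherwise select nothing. By Theorem 1 the FSR is at most $\alpha$ for all means. The power is at least $\mathrm{Pow}(P,\alpha)-\varepsilon-2\varepsilon/\alpha$. Rescaling $\varepsilon$ finishes the proof. ∎

### Two Lemmas for the Lower Bounds

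**Lemma 5.** Let $P$ and $P'$ be two laws for a single gene, under which $\mathbf X$ has densities $g$ and $g'$. Let $g_1$ be the subdensity of $\mathbf X$ on $\{\vartheta=1\}$ under $P$, and $g'_0$ its subdensity on $\{\vartheta=0\}$ under $P'$. Suppose that a procedure has power at least $P(\vartheta=1)-\varepsilon$ on $m$ independent genes from $P$. Then for every $b>0$, on $m$ independent genes from $P'$,

$$\mathrm{FSR}\ge P'(\vartheta=0)-b\varepsilon-\int(g'_0-bg_1)_+-m\|g-g'\|_1.$$

*Proof.* Let $e_i(\mathbf x)$ be the probability that gene $i$ is not selected, given $\mathbf X_i=\mathbf x$, when the other genes come from $P$. Define $e'_i$ in the same way for $P'$. Then $|e_i-e'_i|\le m\|g-g'\|_1$, and $m^{-1}\sum_i\int e_ig_1\le\varepsilon$. Hence

$$\frac1m\sum_i\int e'_ig'_0\le b\varepsilon+\int(g'_0-bg_1)_++m\|g-g'\|_1.$$

The left side is the expected fraction of genes that are null and not selected under $P'$. The FSP is at least the number of selected null genes divided by $m$, and the result follows. ∎

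In each application we have $P(\vartheta=0)\le\alpha$. The oracle may then select every gene, so $\mathrm{Pow}(P,\alpha)=P(\vartheta=1)$. Also, Definition 1(i) implies $\mathrm{FSR}\le\alpha$ under any $P'$, by averaging over the means. From now on $\Sigma$ is the identity, and the letters $-,0,+$ have means $-\delta,0,\delta$.

**Lemma 6.** Let $\phi_j$ be the density of $\mathbf X\in\mathbb R^n$ when a uniformly chosen set of $j$ means equal $\delta$ and the rest are zero. Put $\lambda=e^{\delta^2}-1$. For any real $a_0,\dots,a_n$,

$$\Big\|\sum_ja_j\phi_j\Big\|_1^2\le\sum_{t=0}^n\lambda^t\binom nt^{-1}\Big\{\sum_ja_j\binom jt\Big\}^2.$$

*Proof.* Put $z_k=e^{\delta x_k-\delta^2/2}-1$. Expanding the likelihood ratio gives

$$\frac{\phi_j}{\phi_0}=\sum_{S\subset\{1,\dots,n\}}\binom j{|S|}\binom n{|S|}^{-1}\prod_{k\in S}z_k.$$

Under $\phi_0$ the products are orthogonal, with second moments $\lambda^{|S|}$. Apply the Cauchy–Schwarz inequality. ∎

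### Proof of Theorem 3

(a) Barrington et al. (1992) proved that a regular language has circuits of bounded depth and polynomial size unless, for some $t$, the words of length $t$ represent a set containing a nontrivial group in its syntactic monoid.

Suppose that such a group exists. Let $\mathbf v$ represent its identity and let $\mathbf u$ represent an element of order $p\ge2$, both of length $t$. The class of $\mathbf b_1\cdots\mathbf b_n$ depends only on the number of $\mathbf u$'s modulo $p$. Since $\mathbf u$ and $\mathbf v$ have different syntactic classes, there are $\mathbf x,\mathbf y$ such that exactly one of $\mathbf{xuy}$ and $\mathbf{xvy}$ lies in $L$. Thus $L$ counts.

A regular pattern that does not count therefore has bounded depth and size $K^C$, and Theorem 2(a) applies.

(b) Take the objects of Definition 2. By appending copies of $\mathbf u$ to $\mathbf x$, we may assume $0\in\mathcal Z$. Define three distinct blocks of equal length,

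$$\mathbf w_\circ=\mathbf v^{p+1},\qquad\mathbf w_0=\mathbf u^p\mathbf v,\qquad\mathbf w_1=\mathbf u^{p+1}.$$

Let $K$ be the length of $\mathbf x\mathbf w_\circ^n\mathbf y$; as $n$ varies, these lengths form an arithmetic progression. Put $\nu=1-|\mathcal Z|/p\in(0,1)$, and choose $a$ with $\alpha<a<\min(1,\alpha/\nu)$.

Under $P$, the state sequence is $\mathbf x\mathbf w_\circ^n\mathbf y$ with probability $1-a$. With probability $a$ it is $\mathbf x\mathbf w_{z_1}\cdots\mathbf w_{z_n}\mathbf y$, where the $z_l$ are independent fair bits. The first sequence is nonnull. The second is nonnull exactly when $\sum_lz_l\bmod p\in\mathcal Z$. One complete block reveals the mixture component, so $P\in\mathcal H_{r_0}$ with $r_0$ equal to twice the block length.

Define $P'$ in the same way, but condition the bits on $\sum_lz_l\bmod p\notin\mathcal Z$. Then $P'(\vartheta=0)=a$.

Let $h_0,h_1$ be the Gaussian densities of the blocks $\mathbf w_0,\mathbf w_1$. Let $h$ be the density of $\mathbf X$ in the second component of $P$, and $h^{(j)}$ its subdensity on $\{\sum_lz_l\equiv j\}$. Because $h_0$ and $h_1$ are positive,

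$$\rho=\max_{\omega^p=1,\ \omega\ne1}\int\frac{|h_0+\omega h_1|}2<1.$$

Expanding the indicator of a residue in $p$th roots of unity gives $\|h^{(j)}-h/p\|_1\le\rho^n$.

It follows that $P(\vartheta=0)=a\nu+O(\rho^n)\le\alpha$ for large $n$. Up to errors of $L^1$ norm $O(\rho^n)$, we also have $g'=g$, $g'_0=ah$ and $g_1\ge ah/p$. If $m$ genes suffice, Lemma 5 with $b=p$ gives

$$a-\alpha\le p\varepsilon+Cm\rho^n.$$

For $\varepsilon\le\varepsilon_0=(a-\alpha)/(2p)$ this forces $m\ge c\rho^{-n}$, and hence $\log m\ge cK$ for large $n$. ∎

### Proof of Theorem 4

In both parts we use Lemma 5 with $b=1$. Since $\int(g'_0-g_1)_+\le\|g-g'\|_1+P(\vartheta=0)$, it gives

$$\mathrm{FSR}\ge P'(\vartheta=0)-P(\vartheta=0)-\varepsilon-(m+1)\|g-g'\|_1\qquad\text{under }P'.\tag{A.5}$$

(a) Put $n=\lfloor\sqrt K\rfloor-1$ and $d=\lfloor(\log n)/4\rfloor$. Lay out $n$ blocks of length $n$, separated and enclosed by single letters $-$. Fill the remaining positions with $+$. The blocks will contain only $0$ and $+$, so the pattern holds exactly when some block is all zero.

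Under $P$, the letters in the blocks are independent and equal $+$ with probability $d/n$. Thus $P\in\mathcal H_1$. Let $w_j$ be the probability that a block has $j$ letters $+$. For large $K$ we have $w_0\ge e^{-2d}\ge n^{-1/2}$, so $P(\vartheta=0)\le e^{-\sqrt n}$.

Under $P'$, the blocks are independent, and each has $j$ uniformly placed letters $+$ with probability

$$w'_j=w_j-w_0(-1)^j\binom dj.$$

These numbers sum to one. They are nonnegative because $w_j/w_0\ge\binom nj(d/n)^j\ge\binom dj$. Since $w'_0=0$, we have $P'(\vartheta=0)=1$.

The sum $\sum_j(-1)^j\binom dj\binom jt$ equals $(-1)^d$ if $t=d$ and is zero otherwise. Applying Lemma 6 to each block gives

$$\|g-g'\|_1\le n\Big\{\lambda^d\Big/\binom nd\Big\}^{1/2}\le n(\lambda d/n)^{d/2}\le\exp(-c\log^2K).$$

Now (A.5) and $\mathrm{FSR}\le\alpha<1-\varepsilon$ imply $\log m\ge c\log^2K$.

(b) Put $\tau=\min\{\alpha,(1-\alpha-\varepsilon)/2\}$, $d=\lfloor c_1K^{1/3}\rfloor$ and $n=\lceil2d^2/\tau\rceil$. For large $K$ we have $n\le K$. Let $e_d\le1/2$ be the smallest uniform error in approximating $I(j=0)$ on $\{0,\dots,n\}$ by a polynomial of degree at most $d$.

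We use the following inequality from Nisan and Szegedy (1994). If a polynomial takes values in an interval of length $l$ at $0,\dots,n$, and its derivative has absolute value at least $b$ somewhere in $[0,n]$, then its degree is at least $\{bn/(b+l)\}^{1/2}$. For the best approximation we may take $l=1+2e_d$ and $b=1-2e_d$. This gives

$$2e_d\ge1-2d^2/n\ge1-\tau.$$

By duality, there is a signed measure on $\{0,\dots,n\}$ of total variation one that annihilates all polynomials of degree at most $d$ and has mass $e_d$ at zero. Twice its negative and positive parts are probability vectors $(a_j)$ and $(a'_j)$. They have the same first $d$ moments, and $a_0=0$, $a'_0\ge1-\tau$.

Under $P$ and $P'$, respectively, draw the number of letters $+$ from these laws and place them uniformly among zeros. Lemma 6 gives

$$\|g-g'\|_1^2\le\sum_{d<t\le n}\lambda^t\binom nt^2\Big/\binom Kt\le\sum_{t>d}\Big(\frac{e\lambda n^2}{dK}\Big)^t\le2^{-d},$$

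provided that $c_1$ is small enough. Since $P'(\vartheta=0)-P(\vartheta=0)\ge1-\tau$, inequality (A.5) yields $m+1\ge2^{d/2}(1-\alpha-\varepsilon)/2$. ∎
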